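\documentclass{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\def\pr{{\rm Pr}}

\title{Distribution-Free Average Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{average splitting index} of Tosh and Dasgupta is never much worse than the ordinary splitting index. We show that under a log-concave prior it admits a polynomially better guarantee for every data distribution, and we find the exact exponent. It follows that the Bayesian label complexity under the worst data distribution is $\Theta(\epsilon^{-(1-2/d)})$ for homogeneous linear separators in $\R^d$, $d \geq 3$, and $\Theta(\epsilon^{-k/(k+2)})$ for Gaussian polynomials in $k$ variables of any fixed degree at least two. Up to logarithms, the second rate also holds for the sign of a Gaussian process with the squared-exponential kernel.
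\end{abstract}

\section{Introduction}

Active learning of linear separators can save an exponential number of labels when the data distribution is well behaved. Without assumptions on the data, it may save nothing. If the points lie on a circle, a line can cut off any one of $1/\epsilon$ disjoint arcs, and the learner has to inspect the arcs one by one~\cite{D04}. With nonlinear features this difficulty is present even for uniform data, since a quadratic can be positive on any small ball and negative elsewhere. In these examples the \emph{splitting index}~\cite{D05}, which measures the progress that one query can guarantee, is only of order $\epsilon$.

Tosh and Dasgupta~\cite{TD17} introduced an averaged version of this index, defined through a prior $\pi$ on hypotheses, together with an algorithm, DBAL, whose label complexity it controls. For them the prior is a computational device. They recommend a log-concave one for linear separators because it can be sampled, and they prove that averaging loses at most a logarithmic factor in the index. Here we ask whether averaging also \emph{gains} something. What is the average splitting index of a log-concave prior when nothing at all is assumed about the data?

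The circle suggests why there might be a gain. The hypotheses that cut off a short arc form a thin shell around the convex set of hypotheses that cut off nothing, and a log-concave measure cannot put much mass on such a shell. The sets of hypotheses tested by different queries must therefore overlap heavily, so that one query does the work of many.

We turn this into a sharp bound. Under any data distribution on $\R^d$, every version space of average diameter above $\epsilon$ has many queries whose average split is of order $\epsilon^{1-2/d}$ or more. For a large feature space this is a slight improvement over $\epsilon$. Our main finding is that the relevant dimension is the number of underlying variables. If the features are polynomials in $k$ variables, the split is of order $\epsilon^{k/(k+2)}$ however many features there are, and the degree enters only through a polynomial factor.

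When the target is drawn from the prior, these bounds show that DBAL reaches expected error $\epsilon$, under every data distribution, with the following expected numbers of labels:
\begin{itemize}
\item $O(\epsilon^{-(1-2/d)})$ for homogeneous linear separators in $\R^d$. For arbitrary lines in the plane ($d=3$) this is $O(\epsilon^{-1/3})$.
\item $O(\epsilon^{-k/(k+2)})$ for polynomial separators of any fixed degree in $k$ variables.
\item $\tilde O(\epsilon^{-k/(k+2)})$ for the sign of a squared-exponential Gaussian process on a bounded subset of $\R^k$.
\end{itemize}
We prove that no learner can improve any of these exponents. In the last two settings the lower bound already holds for data uniform on a cube, which is thus as hard as any distribution. Passive learning needs $\Omega(1/\epsilon)$ labels in all three.

\section{Related work}

Earlier work has dealt with the circle example in three main ways.

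The first is to restrict the data. Some restriction is needed for worst-case targets: Hanneke and Yang~\cite{HY15} show that the distribution-free label complexity and splitting index are both governed by the star number, which is infinite for the classes studied here. Logarithmic label complexity is available for homogeneous separators when the data are log-concave~\cite{BL13}. The exponent $1-2/d$ appears in recent work of Sharma~\cite{S26}, for worst-case targets under a restricted family of data distributions. Our assumption is on the prior instead, and the data are arbitrary.

The second is to let constants depend on the target~\cite{BHW08}. Smooth problems then have exponential rates~\cite{F09}. Such bounds cannot simply be averaged over a prior, because the constants blow up near degenerate targets. Those are the targets that determine our exponents.

The third, followed here, is to average over a prior. Query-by-committee attains logarithmic label complexity when both prior and data are nearly uniform~\cite{FSST97}. Greedy querying is competitive with the best strategy for identifying the target~\cite{D04}, which leaves open how good the best strategy is. Logarithmic bounds are known for the prior that is uniform over the labelings of the given pool~\cite{KSYC20}, and for univariate polynomials with random roots on uniform data~\cite{BHYY22}. Tosh and Hsu~\cite{TH20} bound the Bayesian label complexity of a variant of DBAL in terms of the average splitting index. For a fixed prior and arbitrary data, the best general result we know is that of Yang, Hanneke and Carbonell~\cite{YHC11}. They show that $o(1/\epsilon)$ expected labels give expected error $\epsilon$ for any VC class, with no explicit rate and no uniformity in the data distribution. For our classes we obtain the optimal rate under the same criterion, uniformly.

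Our geometric starting point is the theorem of B\'ar\'any and Larman~\cite{BL88} that the caps of relative volume $t$ of a convex body in $\R^n$ cover an $O(t^{2/(n+1)})$ fraction of it. For unrestricted data, Lemma~\ref{lem:caps} is a log-concave version of that theorem with $n=d-1$. The improvement for polynomial features combines the polytope approximation of Dudley~\cite{Du74} and Bronshtein and Ivanov~\cite{BI75} with the Yomdin--Gromov parametrization theorem, in the quantitative form of Binyamini and Novikov~\cite{BN19}.

\section{Preliminaries}

A hypothesis is a vector $h \in \R^d$, which gives a point $x$ of the data space $\X \subset \R^d \setminus \{0\}$ the label $\operatorname{sign}\ip{h}{x}$. Polynomial separators are the case in which $x$ lists the monomials of an underlying input $z \in \R^k$. A distribution $\D$ on $\X$ defines $\dist(h,h')$, the probability that $h$ and $h'$ label a random point differently.

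The prior $\pi$ has a log-concave density on $\R^d$. A \emph{version space} $V$ is a set of positive prior mass consisting of all hypotheses consistent with some finite labeled sample. It is convex, so the conditional distribution $\pi|_V$ is again log-concave. We write $V_x^+$ and $V_x^-$ for the parts of $V$ that label $x$ positive and negative. The symbol $C$ denotes an absolute constant and $C_k$ a constant depending only on $k$; their values may change between occurrences.

\subsection{Average Diameter and Average Splitting}

We recall the definitions of~\cite{TD17}. Let $h,h'$ be independent draws from $\pi|_V$. The \emph{average diameter} of $V$ is $\Phi(V) = \E[\dist(h,h')]$. When it is positive, the \emph{average split} of a point $x$ is
\[ \sigma(x) \ := \ \frac{1}{\Phi(V)} \min_{y \in \{+,-\}} \E\left[ \dist(h,h') \left(1 - \ind(h,h' \in V_x^y)\right) \right]. \]
Either answer to the query $x$ multiplies the potential $\pi(V)^2\Phi(V)$ by at most $1-\sigma(x)$. The \emph{average splitting index} is $(\rho,\epsilon,\tau)$ if $\pr_{x \sim \D}(\sigma(x) \geq \rho) \geq \tau$ for every version space with $\Phi(V) > \epsilon$.

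The definition in~\cite{TD17} ranges over all subsets $V$ of the hypothesis class. We range only over version spaces, which are the sets that DBAL encounters. This restriction is what allows convexity to be used.

\subsection{Kernels and the Order of a Data Space}

A \emph{$\delta$-kernel} of a bounded set $A \subset \R^d$ is a finite subset $A_0 \subset A$ such that
\[ \sup_{x \in A} \ip{x}{y} \ \leq \ \max_{x \in A_0} \ip{x}{y} + \delta \|y\| \qquad \text{for all } y \in \R^d. \]
This is an additive form of the notion in~\cite{AHV04}. A union of $\delta$-kernels of finitely many sets is a $\delta$-kernel of their union.

A version space may be arbitrarily thin, and rescaling it distorts the data. We therefore need kernels that stay small under all such distortions. For a $d \times d$ matrix $M$ and $a \in \R^d$, let
\[ \X(M,a) \ := \ \left\{ \frac{Mx}{\ip{Mx}{a}} \, : \, x \in \X, \ \ip{Mx}{a} \neq 0 \right\} \cap \{ v : \|v\| \leq 1 \}. \]
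For $k, L \geq 1$, we say that $\X$ has \emph{order} $(k,L)$ if for all $M$, $a$ and $0<\delta\leq 1$, every nonempty subset of $\X(M,a)$ has a $\delta$-kernel of size at most $(L/\delta)^{k/2}$. The next lemma is proved in Section~\ref{sec:order}.

\begin{lemma}
\label{lem:order}
Let $\X \subset \R^d \setminus \{0\}$.
\begin{itemize}
\item[(a)] If $d \geq 3$, then $\X$ has order $(d-2, 3600)$.
\item[(b)] If $\X$ lies in the image of a polynomial map $\R^k \to \R^d$ of degree at most $p$, where $p \geq 1$, then $\X$ has order $(k, (2pd)^{C_k})$.
\end{itemize}
\end{lemma}

\section{An Average Splitting Index for Log-Concave Priors}

Throughout this section $\X$ has order $(k,L)$, and
\[ \theta := \frac{k}{k+2} \in [1/3, 1), \qquad K := 124\, d^{3/2} L. \]
Fix a version space $V$ and write $\mu = \pi|_V$. A point $x$ divides hypothesis space into two open halfspaces. We call the one of smaller $\mu$-mass the \emph{cap} $H_x$, breaking ties in favor of the positive side, and we denote its mass by $\mu_x \leq 1/2$.

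\subsection{The Mass of Small Caps}

We first show that the small caps are all crowded into a small part of the version space.

\begin{lemma}
\label{lem:caps}
For $t>0$, let $W_t$ be the union of the caps $H_x$ with $x \in \X$ and $\mu_x \leq t$. Then $\mu(W_t) \leq K t^{1-\theta}$.
\end{lemma}
\begin{proof}
Put $\delta = L t^{1-\theta}$. We may assume that $t \leq 1/4$, $\delta \leq 1$ and $W_t \neq \emptyset$, since otherwise the bound is trivial. Let $h \sim \mu$, let $M$ be the symmetric square root of its covariance, and set $a = \E[M^{-1}h]$. We work in the coordinates $y = a - M^{-1}h$, in which $\mu$ has mean zero, identity covariance and a log-concave density $g$.

The cap of $x$ is $\{y : \ip{u}{y} > \ip{u}{a}\}$ for one of the unit vectors $u = \pm Mx/\|Mx\|$. A log-concave real variable with mean zero and variance one has density at most $1$ and is nonnegative with probability at least $1/e$~\cite[Lemmas 5.4 and 5.5]{LV07}. Since $1/e - 1/10 > 1/4$, the condition $\mu_x \leq t$ forces $\ip{u}{a} > 1/10$. Thus
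\[ H_x = \{ y : \ip{\bar x}{y} > 1 \}, \qquad \text{where } \bar x = \frac{Mx}{\ip{Mx}{a}} \text{ and } \|\bar x\| < 10. \]
Let $A$ be the set of these vectors $\bar x$, and let $s(y) = \sup_{\bar x \in A} \ip{\bar x}{y}$, so that $W_t = \{s > 1\}$. Because $A/10 \subset \X(M,10a)$, the set $A$ has a $10\delta$-kernel of size at most $(L/\delta)^{k/2} = t^{-\theta}$. The caps of the kernel points have total mass at most $t^{1-\theta}$. The rest of $W_t$ lies in the shell
\[ S \ = \ \{ y \, : \, 1 < s(y) \leq 1 + 10\delta\|y\| \}. \]

To bound $\mu(S)$ we compare $S$ with its contractions. Fradelizi's inequality~\cite{Fr97} states that a centered log-concave density satisfies $\sup g \leq e^d g(0)$. Hence for $\lambda \geq 1$,
\[ g(y) \ \geq \ g(\lambda y)^{1/\lambda} g(0)^{1-1/\lambda} \ \geq \ e^{-d(\lambda-1)} g(\lambda y). \]
For $\lambda$ in $I = [1, 1+1/(2d)]$, a change of variables now gives
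\[ \mu(S) \ = \ \lambda^d \int g(\lambda y) \ind(\lambda y \in S)\, dy \ \leq \ e^{2d(\lambda-1)}\, \pr(\lambda y \in S) \ \leq \ e \cdot \pr(\lambda y \in S). \]
If $\lambda \in I$ and $\lambda y \in S$, then $s(y) > 2/3$ and $1 < \lambda s(y) \leq 1 + 15\delta\|y\|$. For fixed $y$, this confines $\lambda$ to an interval of length at most $22.5\,\delta\|y\|$. Averaging over $\lambda \in I$ and using $\E\|y\| \leq \sqrt d$, we get
\[ \mu(S) \ \leq \ e \cdot 2d \cdot 22.5\, \delta \sqrt d \ \leq \ 123\, d^{3/2} L t^{1-\theta}. \qedhere \]
\end{proof}

\subsection{Finding a Good Split}

Crowded caps must overlap, and a cap that overlaps many others carries a large share of the potential. The following theorem makes this precise. It involves no assumption on the target.

\begin{theorem}
\label{thm:split}
For every distribution $\D$ on $\X$ and every version space with $\Phi(V) > 0$,
\[ \pr_{x \sim \D} \left( \sigma(x) \geq \frac{\Phi(V)^\theta}{256 K} \right) \ \geq \ \frac{\Phi(V)}{2}. \]
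In particular, the average splitting index is $\left(\epsilon^\theta/(256K), \epsilon, \epsilon/2\right)$ for every $\epsilon>0$.
\end{theorem}
\begin{proof}
Write $\Phi = \Phi(V)$ and $\rho = \Phi^\theta/(256K)$. Since $\Phi = \E_x[2\mu_x(1-\mu_x)]$, we have $\E_x[\mu_x] \geq \Phi/2$. For a hypothesis $h$, define
\[ \Delta(h) = \E_{h' \sim \mu}[\dist(h,h')] \qquad \text{and} \qquad r(h) = \pr_{x \sim \D}(h \in H_x). \]
The triangle inequality gives $\Delta(h) \geq \Phi/2$. Also $\Delta(h) \geq r(h)/2$, because if $h \in H_x$ then a random $h'$ disagrees with $h$ at $x$ with probability at least $1/2$.

If an answer eliminates a set $U$ of hypotheses, the corresponding expectation in the definition of $\sigma$ is at least $\E_h[\Delta(h)\ind(h \in U)]$. Up to null sets, $U$ is either $H_x$ or its complement, and the complement has mass at least $1/2$. Therefore
\begin{equation}
\label{eq:two}
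\sigma(x) \geq \frac{\mu_x}{2} \qquad \text{and} \qquad \sigma(x) \geq \min \left\{ \frac14, \ \frac{\E_h[r(h)\ind(h \in H_x)]}{2\Phi} \right\}.
\end{equation}
Call $x$ \emph{bad} if $\sigma(x) < \rho$. As $\rho < 1/4$, every bad point has $\E_h[r(h)\ind(h \in H_x)] \leq 2\rho\Phi$.

For $j \geq 1$, let $t_j = 2^j \Phi/8$ and let $B_j$ be the set of bad points with $t_j/2 < \mu_x \leq t_j$. Put
\[ r_j(h) = \pr_x(x \in B_j, \ h \in H_x), \qquad m_j = \E_h[r_j(h)] = \E_x[\mu_x \ind(x \in B_j)] \geq \frac{t_j}{2}\D(B_j). \]
The function $r_j$ is at most $r$ and vanishes outside $W_{t_j}$. By Cauchy--Schwarz and Lemma~\ref{lem:caps},
\[ \frac{m_j^2}{K t_j^{1-\theta}} \ \leq \ \E_h[r_j(h) r(h)] \ = \ \E_x \big[ \ind(x \in B_j)\, \E_h[r(h)\ind(h \in H_x)] \big] \ \leq \ 2\rho\Phi\, \D(B_j) \ \leq \ \frac{4\rho\Phi\, m_j}{t_j}. \]
So $m_j \leq 4K\rho\Phi\, t_j^{-\theta}$. Since $8^\theta/(2^\theta-1) \leq 8$ for $\theta \in [1/3,1]$,
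\[ \sum_{j \geq 1} m_j \ \leq \ 4K\rho\, \Phi^{1-\theta} \frac{8^\theta}{2^\theta-1} \ \leq \ \frac{\Phi}{8}. \]
The bad points outside all the $B_j$ have $\mu_x \leq \Phi/8$. Altogether, then, bad points contribute at most $\Phi/4$ to $\E_x[\mu_x]$. The other points contribute at least $\Phi/4$, and since $\mu_x \leq 1/2$ they have probability at least $\Phi/2$.
\end{proof}

\subsection{Label Complexity}

We run DBAL on a single pool. Given $0<\epsilon \leq 1/2$, draw $n = \lceil C(d/\epsilon)\ln(1/\epsilon) \rceil$ unlabeled points, and compute $\Phi$ and $\sigma$ with respect to their empirical distribution. Starting from $V = \R^d$, repeat the following steps.
\begin{enumerate}
\item If $\Phi(V) \leq \epsilon/16$, halt and return a draw from $\pi|_V$. If $\Phi(V) > \epsilon/8$, continue. In between, either action is allowed.
\item Query a new pool point whose average split is at least $1/8$ of the largest in the pool, and update $V$.
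\end{enumerate}
As in~\cite{TD17}, these steps need only a sampler for $\pi|_V$. By~\eqref{eq:two}, the largest value of $\sigma(x)\Phi(V)$ is at least $\Phi(V)^2/4$, so it suffices to estimate $2n+1$ means of $[0,1]$-valued variables to within a small multiple of $\epsilon^2$. By Hoeffding's inequality, with $O(\epsilon^{-4}\log(n/\epsilon))$ sampled pairs per round, all steps are correct except with probability $\epsilon/(4n)$. There are at most $n$ queries. Compared with a run in which every incorrect step is corrected, sampling therefore adds at most $\epsilon/4$ to the expected error and at most one to the expected number of labels.

\begin{theorem}
\label{thm:labels}
Let $\D$ be any distribution on $\X$, and let the target $h^*$ be drawn from $\pi$. Then DBAL has expected error at most $\epsilon$, and the expected number of labels it requests is
\[ O\left( dkK \log K \cdot \epsilon^{-k/(k+2)} \right). \]
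\end{theorem}
\begin{proof}
We analyze the corrected run. Given the pool and the history, $h^*$ has law $\pi|_V$, so the output has expected error at most $\epsilon/8$ on the pool. Disagreement regions of pairs of hypotheses form a class of VC dimension $O(d)$. By the relative Vapnik--Chervonenkis inequality~\cite{AS93} and the choice of $n$, with probability at least $1-\epsilon/4$ every true distance is at most twice the pool distance plus $\epsilon/4$. The expected error is thus at most $3\epsilon/4$, which leaves $\epsilon/4$ for sampling.

To count labels, fix the pool and apply Theorem~\ref{thm:split} to its empirical distribution. Every query has average split at least $\Phi(V)^\theta/(2048K) \geq \rho/8$, where $\rho = (\epsilon/16)^\theta/(256K)$. Partition the hypotheses into \emph{cells} according to how they label the pool. Call a querying round \emph{concentrated} if some cell has mass at least $1/2$ under $\pi|_V$, and \emph{diffuse} otherwise.

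\paragraph{Diffuse rounds.} Let $t_0 = (2K)^{-(k+2)/2}$, so that $\mu(W_{t_0}) \leq 1/2$ by Lemma~\ref{lem:caps}. If all pool points had $\mu_x \leq t_0$, then almost every hypothesis outside $W_{t_0}$ would give each of them its majority label, and the round would be concentrated. By~\eqref{eq:two}, the query in a diffuse round therefore has average split at least $\gamma = \max\{\rho, t_0\}/16$.

Let $\pi^*$ be the prior mass of the cell of $h^*$. The potential $\pi(V)^2\Phi(V)$ starts at most $1$, never increases, and exceeds $(\pi^*)^2\epsilon/16$ before each query. So there are at most $1 + (\ln(16/\epsilon) + 2\ln(1/\pi^*))/\gamma$ diffuse rounds. The mean of $\ln(1/\pi^*)$ is the entropy of the cell of $h^*$, which by Sauer's lemma is at most $d\ln(en/d) = O(d\log(1/\epsilon))$. Moreover,
\[ \frac{\ln(1/\epsilon)}{\max\{\rho,t_0\}} \ \leq \ \frac{3\ln(1/\rho)}{\max\{\rho,t_0\}} \ \leq \ \frac{3\ln(1/t_0)}{\rho}. \]
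The first inequality holds because $\rho \leq \epsilon^{1/3}$. The second is immediate if $\rho \geq t_0$, and otherwise follows because $t\ln(1/t)$ increases on $(0,1/e)$. Hence the expected number of diffuse rounds is $O(dkK\log K \cdot \epsilon^{-\theta})$.

\paragraph{Concentrated rounds.} We group these into episodes. An episode begins at a concentrated round that is not part of an earlier episode. We pick a cell of conditional mass at least $1/2$, and the episode lasts until this cell is eliminated or the algorithm halts. With conditional probability at least $1/2$ the cell contains $h^*$, and then the episode is the last. So the expected number of episodes is at most $2$.

Consider an episode beginning at $V_0$, and let $\Psi = (\pi(V)/\pi(V_0))^2\Phi(V)$. Before each query of the episode the chosen cell is still present, so $\epsilon/64 < \Phi(V)/4 \leq \Psi \leq \Phi(V)$. The query multiplies $\Psi$ by at most $1 - \Psi^\theta/(2048K)$. Since $(1-s)^{-\theta} \geq 1+\theta s$, it raises $\Psi^{-\theta}$ by at least $\theta/(2048K)$. As $\Psi^{-\theta} < (64/\epsilon)^\theta$ before each query, the episode has $O(K\epsilon^{-\theta})$ rounds.
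\end{proof}

Combining Theorem~\ref{thm:labels} with Lemma~\ref{lem:order} gives the first two parts of the next theorem. The third follows by truncating a power series at logarithmic degree, as shown in the appendix. This is where the polynomial dependence on the degree matters.

\begin{theorem}
\label{thm:rates}
In each setting below, for every data distribution and a target drawn from the prior, expected error $\epsilon$ is attained with the stated expected number of labels.
\begin{itemize}
\item[(a)] Homogeneous linear separators in $\R^d$, $d \geq 3$, with any log-concave prior: $O(d^{7/2}\log d \cdot \epsilon^{-(1-2/d)})$.
\item[(b)] Signs of polynomials of degree at most $p$ on $\R^k$, with any log-concave prior on the coefficients: $(2p)^{C_k}\, \epsilon^{-k/(k+2)}$.
\item[(c)] The sign of the centered Gaussian process with covariance $e^{-\|z-z'\|^2/2}$ on the ball of radius $R$ about the origin in $\R^k$: $(2+R+\ln(1/\epsilon))^{C_k}\, \epsilon^{-k/(k+2)}$.
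\end{itemize}
\end{theorem}

\section{Proof of Lemma \ref{lem:order}}
\label{sec:order}

We start from the classical bound on kernels. The appendix repeats its short proof in order to record the constant.

\begin{lemma}[Bronshtein and Ivanov 1975]
\label{lem:BI}
For $n \geq 2$ and $0<\delta\leq 1$, every nonempty subset of the unit ball of $\R^n$ has a $\delta$-kernel of size at most $(3600/\delta)^{(n-1)/2}$.
\end{lemma}

Part (a) of Lemma~\ref{lem:order} follows, since $\X(M,a)$ lies in a ball of radius at most $1$ inside the $(d-1)$-dimensional affine space $\{v : \ip{v}{a} = 1\}$.

For part (b), we first observe that on a smooth $k$-dimensional patch the ambient dimension is irrelevant. A kernel for the paraboloid serves for every such patch.

\begin{lemma}
\label{lem:chart}
Let $\Gamma : (0,1)^k \to \R^d$ be a $C^2$ map whose first and second partial derivatives have norm at most $B$, where $B \geq 1$. For $0<\delta\leq 1$, every nonempty subset $A$ of its image has a $\delta$-kernel of size at most $(Ck^3B/\delta)^{k/2}$.
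\end{lemma}
\begin{proof}
Let $U = \Gamma^{-1}(A)$ and $\eta = \delta/(3k^2B)$. The lifted set $\{(u,\|u\|^2) : u \in U\}$ lies in the ball of radius $2k$ in $\R^{k+1}$. By Lemma~\ref{lem:BI} it has an $\eta$-kernel of the stated size, which is the lift of some $U_0 \subset U$.

Fix a unit vector $y$ and a point $u^* \in U$, and let $F(u) = \ip{\Gamma(u)}{y}$. The Hessian of $F$ has operator norm at most $kB$, so throughout the cube
\[ F(u) \ \geq \ F_0(u) \ := \ F(u^*) + \ip{\nabla F(u^*)}{u-u^*} - \frac{kB}{2}\|u-u^*\|^2. \]
Now $F_0$ is an affine function of $(u,\|u\|^2)$, and its gradient $(\nabla F(u^*) + kBu^*, -kB/2)$ has norm at most $3k^2B$. Hence some $u \in U_0$ satisfies $F(u) \geq F_0(u) \geq F_0(u^*) - \delta = F(u^*) - \delta$. Thus $\Gamma(U_0)$ is a $\delta$-kernel of $A$.
\end{proof}

The set $\X(M,a)$ can be sharply curved when $M$ is ill-conditioned. The following result covers such sets by smooth patches, with no dependence on the coefficients of the defining polynomials.

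\begin{theorem*}[{Yomdin--Gromov; Binyamini and Novikov~\cite[Theorem 1]{BN19}}]
Let $Y \subset [0,1]^m$ be a semialgebraic set of dimension $k$, defined by polynomial equations and strict inequalities whose degrees sum to $\beta$. Then $Y$ is covered by the images of at most $(2\beta)^{C_m}$ maps $(0,1)^k \to Y$ of class $C^2$, in which each coordinate has first and second partial derivatives bounded by $2$ in absolute value.
\end{theorem*}

Applying this directly in $\R^d$ would put the number of features in the exponent of $\beta$. We avoid that by first projecting to a dimension that depends only on $k$. The next lemma supplies the projection, by a standard net argument.

\begin{lemma}
\label{lem:project}
Let $\Theta : \R^q \to \R^d$ be a polynomial map of degree at most $\beta$, where $\beta \geq 1$. There is a $4q \times d$ matrix $\Pi$ of operator norm at most $1$ such that $\|\Pi v\| \geq \|v\|/(C_q\beta d)$ for all $v$ in the image of $\Theta$.
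\end{lemma}
\begin{proof}
We may assume $\Theta \neq 0$. For $0<\eta\leq 1$, take a maximal $\eta$-separated set among the unit vectors $v/\|v\|$ with $v \neq 0$ in the image, and let $N$ be its size. A random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. By a union bound, some $s = q + \lceil (2\pi/\eta)\ln N \rceil$ hyperplanes avoid all $N$ vectors and separate every pair. Composing their linear forms with $\Theta$ gives $s$ polynomials with at least $N$ distinct strict sign patterns.

By Warren's theorem~\cite{W68}, $s \geq q$ polynomials of degree at most $\beta$ in $q$ variables have at most $(4e\beta s/q)^q$ such patterns. Thus $N^{1/q} \leq C_q(\beta/\eta)(1+\ln N)$. Since $1+\ln N \leq 2qN^{1/(2q)}$, we get $N \leq (c\beta/\eta)^{2q}$ for some $c \geq 1$ depending only on $q$.

Let $\Pi$ be a $4q \times d$ standard Gaussian matrix divided by $4\sqrt{qd}$. Its squared Frobenius norm has mean $1/4$, so $\|\Pi\| \leq 1$ with probability at least $3/4$. For a unit vector $v$, bounding the coordinates separately gives $\pr(\|\Pi v\| \leq 2\eta) \leq (8\eta\sqrt{qd})^{4q}$. The probability that this happens for one of our $N$ vectors is at most $(64qc\beta d\eta)^{2q}$, which is at most $1/4$ for $\eta = 1/(128qc\beta d)$. So some $\Pi$ of norm at most $1$ has $\|\Pi v\| > 2\eta$ on the separated set. By maximality, $\|\Pi v\| \geq \eta\|v\|$ on the whole image.
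\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}(b)]
Let $\varphi : \R^k \to \R^d$ be the polynomial map, and fix $M$ and $a$ with $\X(M,a)$ nonempty. The substitution $z_i = u_i/(1-u_i^2)$ maps $(-1,1)^k$ onto $\R^k$. Define
\[ P(u) = M\varphi(z(u)) \prod_{i=1}^k (1-u_i^2)^p, \qquad P_0(u) = \ip{P(u)}{a}, \qquad f = P/P_0. \]
Then $P$ is a polynomial map of degree at most $2kp$. The map $f$ is smooth on the open set
\[ Z = \{ u \in (-1,1)^k \, : \, \|P(u)\|^2 < 4P_0(u)^2 \}, \]
and $\X(M,a) \subset f(Z)$.

Apply Lemma~\ref{lem:project} to the map $\Theta(u,c) = \sum_{|\alpha| \leq 2} c_\alpha \partial^\alpha P(u)$, which has $q = k + \binom{k+2}{2}$ variables and degree at most $2kp+1$. We obtain a matrix $\Pi$ of norm at most $1$ such that, for every $u$,
\begin{equation}
\label{eq:osc}
\|v\| \ \leq \ C_k\, pd\, \|\Pi v\| \qquad \text{for all } v \in \operatorname{span}\{\partial^\alpha P(u) : |\alpha| \leq 2\}.
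\end{equation}
The graph
\[ Y = \{ (u,y) \, : \, u \in Z, \ P_0(u)\, y = \Pi P(u) \} \ \subset \ [-2,2]^{k+4q} \]
has dimension $k$, and its defining degrees sum to at most $C_kp$. After rescaling the cube, the parametrization theorem covers $Y$ by $J \leq (2p)^{C_k}$ maps whose coordinates have first and second partial derivatives bounded by $8$. Each has the form $(\psi, \Pi\Gamma)$, where $\psi : (0,1)^k \to Z$ and $\Gamma = f \circ \psi$. The images of these maps $\Gamma$ cover $f(Z)$.

By the chain and quotient rules, every first or second partial derivative of $\Gamma$ at a point $w$ lies in the span in~\eqref{eq:osc} with $u = \psi(w)$. Its image under $\Pi$ is the corresponding derivative of $\Pi\Gamma$, which has norm at most $8\sqrt{4q}$. So each $\Gamma$ satisfies the hypothesis of Lemma~\ref{lem:chart} with $B = C_k\, pd$. Given a subset of $\X(M,a)$, we take a $\delta$-kernel of its intersection with each image. Their union is a $\delta$-kernel of size at most $(Ck^3J^2B/\delta)^{k/2}$.
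\end{proof}

\section{Lower Bounds}

All three exponents in Theorem~\ref{thm:rates} are optimal, and for the same reason. With probability of order $r^2$, the target is positive only on a bump of radius about $r$. Finding the bump takes about $r^{-k}$ queries, and ignoring it costs about $r^{k+2}$ in expected error. Let $Q = [-1,1]^k$.

\begin{theorem}
\label{thm:lower}
In each setting below there is a constant $c>0$ such that, for all small enough $\epsilon$, any learner with expected error at most $\epsilon$ requests at least $c\,\epsilon^{-k/(k+2)}$ labels in expectation. This holds even if the learner knows $\D$, may query any point of its support, and may output any classifier.
\begin{itemize}
\item[(a)] Homogeneous linear separators in $\R^d$ with $k = d-2 \geq 1$, any log-concave prior, and a suitable $\D$ depending only on the prior.
\item[(b)] Polynomials of degree at most $p$ on $\R^k$, where $p \geq 2$, any prior with a positive continuous density on the coefficients, and $\D$ uniform on $Q$.
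\item[(c)] The Gaussian process of Theorem~\ref{thm:rates}(c), and $\D$ uniform on $Q$.
\end{itemize}
\end{theorem}
\begin{proof}
In each case the problem can be written as learning the sign of a random function $F$ on $Q$ under the uniform distribution, where $F$ has the following property. We check this in the appendix.
\begin{itemize}
\item[$(\ast)$] For some $\lambda \geq 1$, the law of $F$ is at least a positive constant times the law of $b_0 + \ip{b}{z} + G(z)$. Here $(b_0,b)$ is uniform on $[-4k\lambda,4k\lambda]^{k+1}$, and $G$ is an independent random $C^2$ function with $|G| \leq \lambda$, $\|\nabla G\| \leq \lambda$ and $-\lambda I \preceq \nabla^2 G \preceq -I$ on $Q$.
\end{itemize}
In particular, $F$ is negative on all of $Q$ with some probability $c_0>0$.

Suppose the learner uses $T<\infty$ labels in expectation, and let $m = \max\{1, 2T/c_0\}$. Consider its run when every answer is negative. This run has expected length at most $T/c_0$. So with probability at least $1/2$ over the learner's randomness, including any unlabeled data, it stops within $m$ queries. Fix such an outcome, and let $S$ be the set queried and $f$ the output. The learner returns $f$ for every target that is negative on $S$.

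Put $r = m^{-1/k}/4$, and let $U$ be the set of points in $[-1/2,1/2]^k$ at distance more than $r$ from $S$. Its volume is at least $1 - m(2r)^k \geq 1/2$. Fix $G$. For $u \in U$ and $s \in [r^2/4, r^2/2]$, set
\[ b = -\nabla G(u), \qquad b_0 = s - G(u) - \ip{b}{u}. \]
These coefficients lie in the box in $(\ast)$. The resulting function has $F(u) = s$ and $\nabla F(u) = 0$, so on $Q$,
\[ s - \frac{\lambda}{2}\|z-u\|^2 \ \leq \ F(z) \ \leq \ s - \frac12\|z-u\|^2. \]
It is therefore negative on $S$ and positive on the open ball of radius $r/\sqrt{2\lambda}$ about $u$. This ball lies in $Q$ and has probability $c_1r^k$ for a constant $c_1>0$. The map $(u,s) \mapsto (b,b_0)$ is injective by strict concavity, and its Jacobian is $|\det \nabla^2G(u)| \geq 1$. Its image thus has volume at least $r^2/8$. By $(\ast)$, these targets have prior mass at least $c_2r^2$ for a constant $c_2>0$.

If $f$ is positive on a set of probability at least $c_1r^k/2$, it has at least this error on every all-negative target. Otherwise it has at least this error on each of the targets just constructed. Hence
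\[ \epsilon \ \geq \ \frac12 \cdot \min\{c_0, c_2r^2\} \cdot \frac{c_1r^k}{2} \ \geq \ c_3\, m^{-(k+2)/k} \]
for a constant $c_3>0$. When $\epsilon < c_3$ this forces $m>1$, and so $T = c_0m/2 \geq (c_0/2)(c_3/\epsilon)^{k/(k+2)}$.
\end{proof}

\paragraph{Remark 1:} The exponent in Theorem~\ref{thm:split} is also optimal. Take setting (a), or setting (b) with a Gaussian prior, and suppose that splits of order $\epsilon^{\theta'}$ with $\theta'<\theta$ were available under every $\D$. The potential argument used above for diffuse rounds would then give $O(\epsilon^{-\theta'}\log(1/\epsilon))$ expected labels, contradicting Theorem~\ref{thm:lower}.

\paragraph{Remark 2:} The ordinary splitting index cannot give these rates. The cube $Q$ contains $\Omega(1/\epsilon)$ disjoint balls of probability $2\epsilon$, and in settings (a) and (b) each is the positive region of a hypothesis. Pair each such hypothesis with an all-negative one. A negative answer eliminates at most one pair, so the index has $\rho = O(\epsilon)$.

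\paragraph{Remark 3:} Passive learning cannot give them either. In $(\ast)$, condition on $G$ and on a vector $b$ with $b_1 \geq \lambda+1$. What remains is a uniformly random threshold on the feature $\ip{b}{z}+G(z)$, which has bounded density. For such a threshold, $m$ random labels leave expected error $\Omega(1/m)$.

\begin{thebibliography}{99}

\bibitem{AHV04} P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan. Approximating extent measures of points. \emph{Journal of the ACM}, 51, 2004.

\bibitem{AS93} M.~Anthony and J.~Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Applied Mathematics}, 47, 1993.

\bibitem{BHW08} M.-F. Balcan, S.~Hanneke, and J.~Wortman. The true sample complexity of active learning. In \emph{COLT}, 2008.

\bibitem{BL13} M.-F. Balcan and P.~M. Long. Active and passive learning of linear separators under log-concave distributions. In \emph{COLT}, 2013.

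\bibitem{BL88} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.

\bibitem{BHYY22} O.~Ben-Eliezer, M.~Hopkins, C.~Yang, and H.~Yu. Active learning polynomial threshold functions. arXiv:2201.09433, 2022.

\bibitem{BN19} G.~Binyamini and D.~Novikov. Complex cellular structures. \emph{Annals of Mathematics}, 190, 2019.

\bibitem{BI75} E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16, 1975.

\bibitem{D04} S.~Dasgupta. Analysis of a greedy active learning strategy. In \emph{NIPS}, 2004.

\bibitem{D05} S.~Dasgupta. Coarse sample complexity bounds for active learning. In \emph{NIPS}, 2005.

\bibitem{Du74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.

\bibitem{Fr97} M.~Fradelizi. Sections of convex bodies through their centroid. \emph{Archiv der Mathematik}, 69, 1997.

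\bibitem{FSST97} Y.~Freund, H.~S. Seung, E.~Shamir, and N.~Tishby. Selective sampling using the query by committee algorithm. \emph{Machine Learning}, 28, 1997.

\bibitem{F09} E.~J. Friedman. Active learning for smooth problems. In \emph{COLT}, 2009.

\bibitem{HY15} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{KSYC20} A.~Kumar, A.~Singla, Y.~Yue, and Y.~Chen. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677, 2020.

\bibitem{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30, 2007.

\bibitem{S26} D.~Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

\bibitem{TD17} C.~Tosh and S.~Dasgupta. Diameter-based active learning. In \emph{ICML}, 2017.

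\bibitem{TH20} C.~Tosh and D.~Hsu. Diameter-based interactive structure discovery. In \emph{AISTATS}, 2020.

\bibitem{W68} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133, 1968.

\bibitem{YHC11} L.~Yang, S.~Hanneke, and J.~Carbonell. The sample complexity of self-verifying Bayesian active learning. In \emph{AISTATS}, 2011.

\end{thebibliography}

\section*{Appendix: Proof Details}

\subsection*{Proof of Theorem~\ref{thm:rates}(c)}

With independent standard Gaussians $g_\alpha$ indexed by multi-indices, the process can be written as
\begin{equation}
\label{eq:series}
F(z) \ = \ e^{-\|z\|^2/2} \sum_\alpha g_\alpha \frac{z^\alpha}{\sqrt{\alpha!}}.
\end{equation}
Let $F_p$ keep the terms with $|\alpha| \leq p$. Its sign is a polynomial separator with a Gaussian prior on $d \leq (p+1)^k$ coefficients. The variable $F(z)$ has variance $1$. For $\|z\| \leq R$, the remainder $F(z)-F_p(z)$ is independent of $F_p(z)$ and has variance
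\[ v \ = \ e^{-\|z\|^2} \sum_{j>p} \frac{\|z\|^{2j}}{j!} \ \leq \ 2^{-p} e^{R^2}. \]
So $F(z)$ and $F_p(z)$ differ in sign with probability $\arcsin(\sqrt v)/\pi \leq \kappa := 2^{-p/2}e^{R^2/2}$.

Run DBAL for the polynomial prior with accuracy $\epsilon/2$, answering its queries with the signs of $F$. If the consistent hypotheses ever have prior mass zero, halt with an arbitrary output. With probability at least $1-n\kappa$, the functions $F$ and $F_p$ have the same signs on the whole pool, and the run coincides with the run on target $F_p$. Changing the target from $F_p$ to $F$ therefore adds at most $(n+1)\kappa$ to the expected error and at most $n^2\kappa$ to the expected number of labels. Since $n = O((p+1)^k\epsilon^{-1}\log(1/\epsilon))$, taking $p = \lceil C_k(R^2+\ln(1/\epsilon)) \rceil$ makes $(n+1)^2\kappa \leq \epsilon/2$. The claim now follows from part (b). \qed

\subsection*{Proof of Lemma~\ref{lem:BI}}

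Let $\bar A$ be the closed convex hull of the given set $A$, and put $\eta = \sqrt\delta$. Take a maximal $\eta$-separated subset $N$ of the sphere of radius $2$. The open balls of radius $\eta/2$ about its points are disjoint and lie between the radii $2 \pm \eta/2$. Comparing volumes gives $|N| \leq 2n(1+4/\eta)^{n-1}$.

For $s \in N$, let $v_s$ be the nearest point of $\bar A$. By Carath\'eodory's theorem, $v_s$ is within $\delta/2$ of a convex combination of at most $n+1$ points of $A$. Let $A_0$ collect these points over all $s$. Then $|A_0| \leq 2n(n+1)(5/\eta)^{n-1} \leq (60/\eta)^{n-1}$.

Fix a unit vector $y$, and let $v$ maximize $\ip{\cdot}{y}$ over $\bar A$. For some $t \geq 1$, the point $s^* = v+ty$ lies on the sphere. Pick $s \in N$ within $\eta$ of $s^*$. The nearest-point property gives $\ip{s-v_s}{v-v_s} \leq 0$, so
\[ t\ip{y}{v-v_s} \ = \ \ip{s^*-s}{v-v_s} + \ip{s-v_s}{v-v_s} - \|v-v_s\|^2 \ \leq \ \eta\|v-v_s\| - \|v-v_s\|^2 \ \leq \ \frac{\delta}{4}. \]
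Hence some $x \in A_0$ has $\ip{x}{y} \geq \ip{v}{y} - 3\delta/4$. \qed

\subsection*{Property $(\ast)$ from the proof of Theorem~\ref{thm:lower}}

\paragraph{Setting (a).} A log-concave density is bounded below by a positive constant on some ball about a point $h_0 \neq 0$. Let $e_0,\ldots,e_k$ be a basis of the orthogonal complement of $h_0$, and introduce linear coordinates $(b_0,b,g)$ through
\[ h \ = \ -g\,h_0 + \eta \sum_{i=0}^k b_i e_i. \]
Take $\lambda = 3k$. For small enough $\eta \in (0,1/2]$, the ball contains every $h$ with $|g+1| \leq \eta$ and $(b_0,b) \in [-4k\lambda,4k\lambda]^{k+1}$. Define $x(z)$ by requiring that $\ip{h}{x(z)} = b_0 + \ip{b}{z} + g\|z\|^2$ for all $h$, and let $\D$ be the law of $x(z)$ for $z$ uniform on $Q$. Then $(\ast)$ holds with $G(z) = g\|z\|^2$ and $g$ uniform on $[-1-\eta,-1+\eta]$.

\paragraph{Setting (b).} Let $G$ be uniform on a small ball about $-\|z\|^2$ in the span of the monomials of degrees $2,\ldots,p$. It meets the conditions in $(\ast)$ with $\lambda = 3k$, and the prior density is bounded below on compact sets.

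\paragraph{Setting (c).} Drop the positive factor $e^{-\|z\|^2/2}$ from~\eqref{eq:series}. The terms of degree at least $3$ almost surely sum to an entire function. So for some $B$, with positive probability, this function and its gradient and Hessian have norm at most $B$ on $Q$. Independently and with positive probability, the quadratic terms have Hessian within $1$ of $-(B+2)I$ in operator norm. Let $G$ be the sum of the terms of degree at least $2$, conditioned on these two events. It meets the conditions in $(\ast)$ for some $\lambda$. The remaining coefficients $(b_0,b)$ are independent of $G$, and their Gaussian density is bounded below on the box. \qed

\end{document}
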